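\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\bfsection}[1]{\medskip\noindent\textbf{#1.}}

\title{Identifying Temporal Causal Processes through\\ Many-to-One and Occluding Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal causal representation learning seeks the latent variables and mechanisms behind a time series. Its nonparametric guarantees generally require that different latent states look different, at least once the history is given. Occlusion, unlabeled objects and lost signs all violate this requirement. We prove identifiability without it. The mixing function is unknown and only measurable. We ask that it be finite-to-one on a region in which every value of every variable occurs, and it may be constant elsewhere. For generic first-order mechanisms and under a simple condition on the graph, five consecutive observations then determine the number of latent variables, their mechanisms, the causal graph and the mixing function, up to permutation and component-wise transformation. This includes the mechanisms at states that are completely occluded. One generic set of mechanisms serves all such mixing functions. We also prove two converse results. Among graphs in which each variable has a parent and a child, generic identifiability under every finite-to-one mixing holds exactly when each variable has at least two children. And if some coordinates are discarded at all times, every smooth positive model has exact smooth replicas with any positive number of hidden variables and an arbitrary graph among the remaining ones.
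\end{abstract}

\section{Introduction}

A camera does not record the state of a scene. One object hides another, identical objects carry no labels, and mirror-image configurations cast the same silhouette. Distinct latent states thus produce the same observation. We ask whether the causal process behind such observations can still be identified.

For invertible mixing functions the answer is well developed. Nonlinear Independent Component Analysis (ICA) is not identifiable from independent samples \citep{hp99}, but becomes so with temporal dependence or auxiliary variables \citep{hm17,hst19,ivae}. These results extend to latent variables with time-delayed causal relations \citep{tdrl,lach22}.

Chen et al.\ \citep{caring} posed the non-invertible problem, with occlusion as a leading example. Their method, CaRiNG, assumes that the current state is a function of the recent observations. This covers mixing with memory. However, for a mixing function without memory and a positive transition density, the assumption forces injectivity almost everywhere (Section~\ref{sec:ill}). Later results based on integral operators allow noisy observations, but require distinct states to have distinct emission laws \citep{child,cadre,nfa}. For a noiseless observation this is injectivity again.

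The obstacle is that two models with the same observed law need not be related by any map between their latent spaces. As is classical for functions of Markov chains \citep{bk57,gilbert,iak}, they may differ by a change of basis that replaces each state with a signed combination of the states that look like it. There is then no Jacobian to analyze. We show that the conditional independence of the latent variables generically excludes every such change of basis, and also carries the identification into the occluded region.

\medskip\noindent\textbf{Key Insights and Contributions.}
\begin{itemize}
\item We identify a nonparametric latent causal process under many-to-one and occluding mixing (Theorem~\ref{thm:main}). No smoothness or functional form is assumed of the mixing function, and it need not be injective anywhere. We know of no earlier result of this kind.
\item We prove that our conditions on the mechanisms are generic within each admissible causal graph, simultaneously for all mixing functions (Proposition~\ref{prop:gen}). We determine which of these graphs are identifiable under all finite-to-one mixing (Corollary~\ref{cor:graph}).
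\item We prove that permanently discarding even one coordinate destroys identifiability for every smooth positive model on a cube, even when the mixing function is known (Theorem~\ref{thm:neg}).
\end{itemize}

\section{Problem Setup}

\subsection{Temporal Generative Process}

Let $I\subseteq\R$ be an interval, possibly $\R$ itself. Latent states $z_t\in I^n$ and observations $x_t\in\R^d$ follow
\begin{equation}\label{eq:model}
x_t=g(z_t),\qquad z_{it}=f_i\big(z_{\Pa(i),t-1},\epsilon_{it}\big),
\end{equation}
with independent noises whose laws do not depend on $t$. This is the process of \citep{caring} with one transition lag and no mixing lag. The causal graph has an edge $k\to i$ when $k\in\Pa(i)$. Self-loops are allowed, and a variable with a self-loop counts as its own parent and child.

We describe the mechanisms by their densities. A \emph{model} $\M$ consists of $I$, $n$, a Borel map $g$, an initial density $p_0$, and a transition density
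\begin{equation}\label{eq:prod}
p(y\mid z)=\prod_{i=1}^n p_i\big(y_i\mid z_{\Pa(i)}\big).
\end{equation}
All densities are Borel, finite and positive. We write $P\phi(z)=\int\phi(y)p(y\mid z)\,dy$. A model is \emph{smooth} if $I=[0,1]$ and its densities are $C^\infty$. This places no condition on $g$. Hats denote a second model, which has its own interval, dimension and graph.

Let $\nu$ be the law of $x_0$ and $\mu_x$ the law of $z_0$ given $x_0=x$. ``Almost every'' (a.e.) refers to $\nu$ for observations and to Lebesgue measure for states.

\begin{definition}[Ambiguity and Visible Region]
The ambiguity $N(x)\in\{1,2,\dots,\infty\}$ is the number of points in the support of $\mu_x$. If it is finite, we call this support the fibre $\F_x$. Put $\cR=\{x:N(x)<\infty\}$. The visible region is $V=g^{-1}(\cR)$, and the other states are occluded.
\end{definition}

Up to null sets, $N$ and $V$ depend only on $g$, and $N(x)\le\#g^{-1}(x)$. We call $g$ \emph{finite-to-one} if $V$ has full measure. By the area formula, this includes every $C^1$ map on a compact cube whose Jacobian has rank $n$ almost everywhere.

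\begin{definition}[Linked Set]
A Borel set $V\subseteq I^n$ is linked if, whenever Borel functions $\phi_i:I\to\R$ satisfy $\sum_i\phi_i(z_i)=0$ a.e.\ on $V$, each $\phi_i$ is a.e.\ constant.
\end{definition}

A set of full measure is linked. So is any set that contains an open set whose projection on each axis covers the interior of $I$, because each $\phi_i$ is then locally constant up to null sets. It therefore suffices that each value of each variable be visible in \emph{some} open set of configurations. Conversely, if $n\ge2$ and $V$ is linked, then a.e.\ slice $V\cap\{z_i=u\}$ has positive $(n-1)$-dimensional measure. To see this, take $\phi_i(u)=e^u$ when the slice is null, and zero otherwise.

\subsection{Identification of the Latent Causal Processes}

When $N>1$, no encoder returns $z_t$ with certainty. The object to identify is the model.

\begin{definition}[Isomorphic Latent Causal Processes]\label{def:iso}
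$\hat\M$ is isomorphic to $\M$ if $\hat n=n$ and the following holds after a permutation of the variables. There are Borel maps $\psi_j:\hat I\to I$, each bijective between sets of full measure, and positive functions $J_j$ such that $\psi_j$ sends $J_j(v)\,dv$ to Lebesgue measure. With $\Psi=(\psi_1,\dots,\psi_n)$, almost everywhere,
\begin{equation}\label{eq:iso}
\hat g=g\circ\Psi,\qquad \hat p_j(v\mid\hat z)=J_j(v)\,p_j\big(\psi_j(v)\mid\Psi(\hat z)\big).
\end{equation}
\end{definition}

This is identifiability up to permutation and component-wise invertible transformation. The transformation depends neither on time nor on the history. A positive transition density has at most one invariant law. Hence isomorphic stationary models also have, through $\Psi$, the same posterior over latent trajectories given any observations.

\subsection{Illustrations of the Problem Setup}\label{sec:ill}

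\bfsection{Intuitive illustration with occlusion}
Two identical small discs move in a square, so $n=4$. While they are apart, the image shows the unordered pair of centres and $N=2$. When they are close, suppose it shows only the centre of the front disc, so $N=\infty$. Every position of one disc is visible for some position of the other, so $V$ is linked.

\bfsection{Mathematical illustration}
The map $g(z)=(|z_1|,\dots,|z_n|)$ on $\R^n$ has $N=2^n$. For a more extreme case, let $g$ be the identity on an arbitrarily thin tube around the diagonal of $[0,1]^n$, and let it return one blank value elsewhere. The visible region is linked in both cases.

\bfsection{Why context cannot invert these maps}
Suppose $z_t=m(x_t,x_{t-1},\dots,x_{t-k})$ almost surely, as assumed in \citep{caring}. The states $z_{t-k},\dots,z_t$ have a positive joint density. By Fubini's theorem, there is one history $c$ with $z=m(g(z),c)$ for a.e.\ $z$. Thus $N=1$, which excludes all the examples above.

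\section{Identifiability Theory}

We first state the main theorem, then show that its conditions are generic, and finally give the two converse results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Identifiability under Many-to-One and Occluding Generation}

For a finite set $\Gamma\subset I$, the \emph{table} of the model on $\Gamma$ is the list of numbers $p_i(u\mid w)$ with $i\le n$, $u\in\Gamma$ and $w\in\Gamma^{\Pa(i)}$. Let $M(\Gamma)$ be its length. Its transcendence degree is the largest number of entries that jointly satisfy no nonzero polynomial equation over $\Q$.

\begin{theorem}[Identifiability without Injectivity]\label{thm:main}
Let $\M$ be a model with $n\ge2$ in which every variable has a parent and a child. Assume:
\begin{itemize}
\item[\textup{(A1)}] \textup{(algebraic sufficiency)} There is a constant $C$ such that, for every finite $\Gamma$, the table has transcendence degree at least $M(\Gamma)-C|\Gamma|$.
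\item[\textup{(A2)}] \textup{(visibility)} $V$ is linked.
\item[\textup{(A3)}] \textup{(two witnesses)} For a.e.\ $x\in\cR$ and all distinct $z,z'\in\F_x$, at least two indices $i$ satisfy $z_{\Pa(i)}\ne z'_{\Pa(i)}$.
\item[\textup{(A4)}] \textup{(completeness)} Either $g$ is finite-to-one, or every $\phi$ with $P|\phi|<\infty$ and $P\phi=0$ a.e.\ on $V$ vanishes a.e.
\end{itemize}
Let $\hat\M$ be any model with the same law of $(x_0,\dots,x_4)$. Then:
\begin{itemize}
\item[\textup{(a)}] $\hat N\ge N$ almost everywhere.
\item[\textup{(b)}] If $\hat N=N$ a.e., then $\hat n\le n$.
\item[\textup{(c)}] If $\hat N=N$ a.e., $\hat n=n$ and $\hat V$ is linked, then $\hat\M$ is isomorphic to $\M$.
\end{itemize}
\end{theorem}

No genericity, sparsity or smoothness is asked of $\hat\M$. The condition $\hat N=N$ replaces the usual requirement that both mixing functions be invertible. By (a), it just says that $\hat\M$ is as unambiguous as the data allow. For finite-to-one $g$ it already makes $\hat V$ linked. In that case the true model is the unique one with the most variables among the least ambiguous explanations of the data.

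Applying (a) and (b) in both directions, and then (c), gives the customary form of identifiability.

\begin{corollary}
If two models satisfy the hypotheses on $\M$ in Theorem~\ref{thm:main} and have the same law of $(x_0,\dots,x_4)$, then they are isomorphic.
\end{corollary}

Their graphs then agree as well. Indeed, under (A1) no $p_i$ is a.e.\ independent of one of its parents, since a random $\Gamma$ would then give at least on the order of $|\Gamma|^2$ repeated entries.

\subsection{Genericity of the Conditions}

Condition (A1) plays the role of the sufficiency assumption of \citep{tdrl,caring}, with algebraic independence of values in place of linear independence of derivatives. Moving the points of $\Gamma$ can create about $|\Gamma|$ relations in the table, and (A1) says that there are not many more. Conditions of this type come from model theory \citep{zilber,legal,jkls}.

Fix a graph in which every variable has a parent. For each $i$, fix smooth compactly supported functions $e_{ik}$, $k\ge1$, on $I\times I^{\Pa(i)}$ with $\int e_{ik}(u,w)\,du=0$, whose restrictions to any finite set span all functions on that set. For example, take all $(\zeta(u)-\zeta'(u))\zeta''(w)$, where the three factors are unit-mass bumps with rational centres and radii.

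\begin{proposition}[Genericity]\label{prop:gen}\leavevmode
\begin{itemize}
\item[\textup{(a)}] Let $I$ be any interval and $\bar p_i$ any positive $C^\infty$ mechanisms. Choose $\varepsilon_{ik}>0$ with $\sum_k\varepsilon_{ik}|e_{ik}|\le\bar p_i/2$ and $\sum_k\varepsilon_{ik}\|e_{ik}\|_{C^k}<\infty$. Let the $\tau_{ik}$ be independent and uniform on $[-\varepsilon_{ik},\varepsilon_{ik}]$. Then the mechanisms $p_i=\bar p_i+\sum_k\tau_{ik}e_{ik}$ satisfy \textup{(A1)} almost surely.
\item[\textup{(b)}] Let $I=[0,1]$. The positive $C^\infty$ mechanisms with the given graph contain a dense $G_\delta$ set $\mathcal G$, in the $C^\infty$ topology, on which \textup{(A1)} holds and \textup{(A4)} holds for every $V$ of positive measure.
\item[\textup{(c)}] If $\M$ has mechanisms in $\mathcal G$ and a smooth model is isomorphic to it, then the $\psi_j$ can be taken to be diffeomorphisms.
\end{itemize}
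\end{proposition}

The exceptional sets do not depend on $g$. For mechanisms in $\mathcal G$, the mixing function may be chosen adversarially afterwards, subject only to (A2) and (A3).

\subsection{The Exact Graph Condition}

Condition (A3) is vacuous if $g$ is injective on $V$. It holds for the two discs whenever all variables have self-loops, which includes independent sources. It holds for every $g$ if each variable has two children, for instance itself and one other. The last condition is sharp.

\begin{corollary}[Two Children Are Necessary and Sufficient]\label{cor:graph}
Consider a smooth latent process with $n\ge2$ that satisfies \textup{(A1)} and in which every variable has a parent and a child. The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] For every finite-to-one $g$, every model with the same observed law, $\hat n=n$ and $\hat N=N$ is isomorphic to the true one.
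\item[\textup{(ii)}] Every variable has at least two children.
\end{itemize}
\end{corollary}

\subsection{Non-Identifiability under Permanent Dimension Loss}

In the non-invertible generation experiments of \citep{caring}, the observation uses only some of the latent coordinates. Then $V$ is null. The next theorem shows that no nonparametric guarantee like Theorem~\ref{thm:main} can hold there, even for mechanisms in $\mathcal G$.

\begin{theorem}[One Hidden Variable Reproduces Every Observed Law]\label{thm:neg}
Let $\M$ be a smooth model with $g(z)=G(z_1,\dots,z_r)$, where $1\le r<n$. Let $\hat n\ge r+1$, and take any graph on $\hat n$ variables in which variable $r+1$ is a parent of every variable. There is a smooth model with exactly this graph and with $\hat g(\hat z)=G(\hat z_1,\dots,\hat z_r)$ under which the entire process $(x_t)_{t\ge0}$ has the same law. It is stationary if $\M$ is.
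\end{theorem}

With $\hat n=r+1$, any number of hidden variables is compressed exactly into one. With $\hat n=n$, the mixing function is unchanged, yet even the edges among the first $r$ variables can be prescribed at will. Guarantees in this regime must therefore restrict the estimated model beyond smoothness, positivity and conditional independence.

\section{Conclusion}

A latent causal process can be identifiable even though its states cannot be recovered. For generic mechanisms, finite ambiguity is harmless when two mechanisms distinguish the confused states, and occlusion is harmless when the visible region is linked. Permanent loss of a coordinate is different in kind, since it leaves both the dimension and the graph undetermined.

\section*{Impact Statement}

These are population-level results, and we give no estimator or sample-size bound. They cover one transition lag, no instantaneous relations, and noiseless mixing without memory. In particular, they do not subsume the time-delayed mixing of \citep{caring}. Condition (A1) is generic, but it is hard to verify for a given model and fails for special families such as conditionally Gaussian transitions. We prove genericity of (A4) only on a compact state space. Some mixing functions fall under neither theorem. Theorem~\ref{thm:neg} is also a practical warning: when dimensions are permanently missing, an exact fit does not by itself support a causal reading of the learned graph.

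\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Identifiability Theory}\label{app:proofs}

\subsection{From Numerical Identities to Polynomial Identities}

In this subsection and the next, $\M$ satisfies the hypotheses of Theorem~\ref{thm:main}. Put $\lambda_x=\mu_x/p_0$, so that Lebesgue measure equals $\int\lambda_x\,\nu(dx)$. A property holds a.e.\ on $V$ exactly when, for a.e.\ $x\in\cR$, it holds at every point of $\F_x$. The points of $\F_x$ can be listed by Borel functions of $x$. The vectors and matrices chosen below come from Gaussian elimination, so they too can be taken Borel.

For finitely supported functions $a,b:I^n\to\R$, define
\[
p[a,b]=\sum_{z,y}a(z)b(y)\,p(y\mid z),\qquad
F[a,b]=\sum_{z,y}a(z)b(y)\prod_i\xi_{i,y_i,z_{\Pa(i)}}.
\]
Here the $\xi_{i,u,w}$ are indeterminates, and $p[a,b]$ is the value of the polynomial $F[a,b]$ at $\xi_{i,u,w}=p_i(u\mid w)$. The substitution $\xi_{i,u,w}=\eta_{i,u}\theta_{i,w}$ sends
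\begin{equation}\label{eq:sub}
F[a,b]\mapsto A_a(\theta)B_b(\eta),\qquad
A_a=\sum_z a(z)\prod_i\theta_{i,z_{\Pa(i)}},\quad
B_b=\sum_y b(y)\prod_i\eta_{i,y_i}.
\end{equation}
Since every variable has a child, distinct $z$ give distinct monomials in $A_a$. Hence $A_a$, $B_b$ and $F[a,b]$ are nonzero whenever $a$ and $b$ are.

Call a Borel family $(a_s)$ of finitely supported functions \emph{diffuse} if, for each real $c$ and a.e.\ $s$, no point in the support of $a_s$ has a coordinate equal to $c$. Coordinate hyperplanes are null, so a family supported in $\F_{x(s)}$ is diffuse whenever $x(s)$ has a law absolutely continuous with respect to $\nu$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $(a_s)_{s\in S}$ and $(b^1_t),\dots,(b^k_t)$, $t\in S'$, be diffuse families on $\sigma$-finite measure spaces, and let $Q$ be a polynomial over $\mathbb Z$. If
\[
Q\big(p[a_s,b^1_t],\dots,p[a_s,b^k_t]\big)=0
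\]
for a.e.\ $(s,t)$, then $Q(F[a_s,b^1_t],\dots,F[a_s,b^k_t])$ is the zero polynomial for a.e.\ $(s,t)$.
\end{lemma}

\begin{proof}
Pass to equivalent probability measures and suppose the conclusion fails. Then there are $D<\infty$ and a set $E$ of pairs, of measure $\delta>0$, on which the numerical identity holds, the polynomial is nonzero, and the supports have at most $D$ points in total.

Fix $m$ and draw $s_1,\dots,s_m,t_1,\dots,t_m$ independently. Two applications of Jensen's inequality, as in \citep{kst}, show that all $m^2$ pairs $(s_j,t_l)$ lie in $E$ with probability at least $\delta^{m^2}$. By diffuseness, almost surely different $s_j$ use disjoint sets of coordinate values, and so do different $t_l$. Fix an outcome with both properties.

Let $\Gamma$ be the set of all coordinate values used, so $|\Gamma|\le2Dnm$. Let $\mathbb K$ be the field generated by the values of all the $a$'s and $b$'s. Its transcendence degree is at most $2Dm$. The $m^2$ pairs give nonzero polynomials over $\mathbb K$ that vanish on the table on $\Gamma$. These polynomials involve disjoint sets of indeterminates: in $\xi_{i,u,w}$, the value $u$ determines $l$, and $w$ determines $j$ because $\Pa(i)\neq\emptyset$. The table thus has transcendence degree at most $M(\Gamma)-m^2$ over $\mathbb K$, and at most $M(\Gamma)-m^2+2Dm$ over $\Q$. By (A1), $m^2-2Dm\le2CDnm$. This is false for large $m$.
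\end{proof}

Let $\chi$ range over the indicators of a countable algebra that generates the Borel sets of $\R^d$ and contains $\cR$. Let $\omega$ range over words of at most three such indicators. Define
\[
\alpha_\chi(y)=\int\chi(g(z))\,p_0(z)\,p(y\mid z)\,dz,\qquad
\beta_\emptyset=1,\qquad
\beta_{\chi\omega}=P\big[(\chi\circ g)\,\beta_\omega\big].
\]
Thus $\alpha_\chi$ summarizes the previous observation and $\beta_\omega$ predicts the following ones. Each $\alpha_\chi$ is finite a.e.

\begin{lemma}[Past and Future Separate a Fibre]\label{lem:span}\leavevmode
\begin{itemize}
\item[\textup{(i)}] For a.e.\ $x$, the span of the $\beta_\chi$ in $L^\infty(\mu_x)$ has dimension $N(x)$.
\item[\textup{(ii)}] For a.e.\ $x\in\cR$, the $\alpha_\chi$ span $\R^{\F_x}$. Hence a bounded $\phi$ with $\E[\phi(z_1)\mid x_0,x_1]=0$ vanishes a.e.\ on $V$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $k$. Draw $x\sim\nu$ and then $z^1,\dots,z^k$ independently from $\mu_x$. Let $S$ be the event that these points are distinct and the $k$ vectors $(\beta_\chi(z^l))_\chi$ are linearly dependent. For $s\in S$, let $a_s\neq0$ be such a dependence. This family is diffuse because each $z^l$ has density $p_0$.

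The image under $g$ of the signed measure $\sum_z a_s(z)p(y\mid z)\,dy$ is zero. Its density at $x'\in\cR$ is $p[a_s,\lambda_{x'}]$, which therefore vanishes for a.e.\ $x'\in\cR$. But $F[a_s,\lambda_{x'}]\ne0$, and $\nu(\cR)>0$ by (A2). Lemma~\ref{lem:transfer} shows that $S$ is null. If $N(x)\ge k$, the draws are distinct with positive probability, so the dimension is at least $k$ for a.e.\ such $x$.

(ii) Otherwise, for a set of $x'\in\cR$ of positive measure, some $b_{x'}\neq0$ on $\F_{x'}$ annihilates all $\alpha_\chi$. Since
\[
\alpha_\chi(y)=\int\chi(x)\int p(y\mid z)\,\mu_x(dz)\,\nu(dx),
\]
we get $p[\mu_x,b_{x'}]=0$ for a.e.\ $x\in\cR$. This contradicts Lemma~\ref{lem:transfer}. Finally, the condition on $\phi$ says that $\int\alpha_\chi\phi\,d\lambda_x=0$ for all $\chi$ and a.e.\ $x$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

The two models share $\nu$. Define $\hat\lambda_x$, $\hat\alpha_\chi$ and $\hat\beta_\omega$ from $\hat\M$, using the same indicators.

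\bfsection{Step 1: the true model is least ambiguous}
Fix $k$ and $\chi_0,\dots,\chi_k$. Where $\hat N(x)\le k$, choose a unit vector $c(x)$ with $\sum_lc_l(x)\hat\beta_{\chi_l}=0$ on $\hat\F_x$. Put $c(x)=0$ elsewhere. Under $\hat\M$, and hence under $\M$,
\[
\E\Big[\sum_lc_l(x_t)\chi_l(x_{t+1})\,\Big|\,x_0,\dots,x_t\Big]=0\qquad(t=1,2).
\]
With $\phi=\sum_l(c_l\circ g)\beta_{\chi_l}$, this reads $\E[\phi(z_t)\mid x_0,\dots,x_t]=0$. By Lemma~\ref{lem:span}(ii), the case $t=1$ gives $\phi=0$ a.e.\ on $V$. The case $t=2$ gives $\E[P\phi(z_1)\mid x_0,x_1]=0$, so $P\phi=0$ a.e.\ on $V$. In either case of (A4), $\phi=0$ a.e.

Thus, for a.e.\ $x$ with $\hat N(x)\le k$, any $k+1$ of the $\beta_\chi$ are dependent in $L^\infty(\mu_x)$. Lemma~\ref{lem:span}(i) gives $N(x)\le k$. This proves (a).

\bfsection{Step 2: the models differ by a change of basis in each fibre}
From now on $\hat N=N$, so $\hat V=\hat g^{-1}(\cR)$ up to a null set. Equality of the observed laws gives, for a.e.\ $x\in\cR$ and all $\chi,\omega$,
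\[
\int\alpha_\chi\beta_\omega\,d\lambda_x=\int\hat\alpha_\chi\hat\beta_\omega\,d\hat\lambda_x.
\]
By Lemma~\ref{lem:span}, the left side has rank $N(x)$ as a matrix in $(\chi,\omega)$. So the $\hat\alpha_\chi$ and the $\hat\beta_\omega$ each span $\R^{\hat\F_x}$. It follows that the $\beta_\omega$ on $\F_x$ and the $\hat\beta_\omega$ on $\hat\F_x$ satisfy the same linear relations. There is therefore a unique invertible matrix $T_x$ with
\begin{equation}\label{eq:T}
\hat\beta_\omega|_{\hat\F_x}=T_x\,\beta_\omega|_{\F_x}\quad\text{for all }\omega.
\end{equation}
The empty word shows that its rows sum to one.

For $z\in\F_x$ and $y\in\F_{x'}$, put $K_{xx'}(z,y)=p(y\mid z)\lambda_{x'}(y)$. For $\chi$ supported in $\cR$,
\[
\beta_{\chi\chi'}|_{\F_x}=\int\chi(x')\,K_{xx'}\,\beta_{\chi'}|_{\F_{x'}}\,\nu(dx'),
\]
and likewise with hats. Apply \eqref{eq:T} to $\chi\chi'$ and to $\chi'$, vary $\chi$, and use Lemma~\ref{lem:span}(i). This gives $\hat K_{xx'}=T_xK_{xx'}T_{x'}^{-1}$ for a.e.\ $(x,x')\in\cR^2$. Equivalently,
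\begin{equation}\label{eq:ab}
\hat p(\hat y\mid\hat z)=p[a_{\hat z},b_{\hat y}]\quad\text{for a.e.\ }(\hat z,\hat y)\in\hat V^2,
\end{equation}
where, with $x=\hat g(\hat z)$ and $x'=\hat g(\hat y)$,
\[
a_{\hat z}(z)=T_x(\hat z,z),\qquad
b_{\hat y}(y)=\lambda_{x'}(y)\,T_{x'}^{-1}(y,\hat y)\big/\hat\lambda_{x'}(\hat y).
\]
These families are nonzero and diffuse. Outside a null set, distinct $\hat y$ give non-proportional $b_{\hat y}$. Indeed, two of them either have disjoint supports or are different columns of an invertible matrix.

\bfsection{Step 3: unique factorization bounds the dimension}
A \emph{cube} is a choice of two values $v_j^0\ne v_j^1$ for each $j\le\hat n$. Its vertices are $v^\epsilon=(v_j^{\epsilon_j})_j$ for $\epsilon\in\{0,1\}^{\hat n}$. By Cauchy--Schwarz, applied one coordinate at a time, a set of positive measure contains all the vertices of a set of cubes of positive measure. We consider cubes with all vertices in $\hat V$.

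Because $\hat p$ factorizes, $\hat p(v^\epsilon\mid\hat z)\,\hat p(v^{\epsilon'}\mid\hat z)$ is unchanged when $\epsilon_j$ and $\epsilon'_j$ are exchanged. By \eqref{eq:ab} and Lemma~\ref{lem:transfer}, for a.e.\ $\hat z\in\hat V$ and a.e.\ cube, the polynomials $F^\epsilon=F[a_{\hat z},b_{v^\epsilon}]$ obey the same exchange rule. Fix such a $\hat z$ and cube. By \eqref{eq:sub}, the polynomials $B^\epsilon=B_{b_{v^\epsilon}}$ also obey it. Hence changing $\epsilon_j$ from $0$ to $1$ multiplies $B^\epsilon$ by a rational function that does not depend on the other entries of $\epsilon$. Write this function in lowest terms as $L_j^1/L_j^0$, so that
\[
B^\epsilon=B^0\prod_j\big(L_j^1/L_j^0\big)^{\epsilon_j}.
\]

Each $B^\epsilon$ is linear in each of the $n$ blocks $\eta_{i,\cdot}$. So it is square-free, and its divisors are homogeneous in each block. In particular, $L_j^0$ divides $B^0$, and $L_j^0,L_j^1$ have the same degree in each block. They are non-proportional by Step 2, hence nonconstant. If an irreducible polynomial divided both $L_j^0$ and $L_k^0$ with $j\ne k$, it would have negative order in the polynomial $B^0L_j^1L_k^1/(L_j^0L_k^0)$. So the $L_j^0$ are $\hat n$ pairwise coprime nonconstant divisors of a polynomial of degree $n$. This proves (b).

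Assume from now on that $\hat n=n$. Each $L_j^0$ is then a linear form in a single block, with different blocks for different $j$. The form $L_j^1$ lies in the same block as $L_j^0$, and
\begin{equation}\label{eq:L}
B^\epsilon=c\prod_jL_j^{\epsilon_j},\qquad c\neq0.
\end{equation}

\bfsection{Step 4: the change of basis is a permutation}
Keep the same $\hat z$ and cube, and number the directions of the cube so that $L_j^e=\sum_uL_j^e(u)\eta_{j,u}$. Put $\theta^e_{j,w}=\sum_uL_j^e(u)\xi_{j,u,w}$ and $A=A_{a_{\hat z}}$. By \eqref{eq:L},
\[
F^\epsilon=c\,A(\theta_1^{\epsilon_1},\dots,\theta_n^{\epsilon_n}).
\]
Since $L_j^0$ and $L_j^1$ are linearly independent, the $\theta^e_{j,w}$ can be given arbitrary values by a choice of $\xi$. The exchange rule for opposite vertices therefore says that, for all $\theta,\theta'$ and $i$,
\begin{equation}\label{eq:rank1}
A(\theta)A(\theta')=A(\theta'_i,\theta_{-i})\,A(\theta_i,\theta'_{-i}).
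\end{equation}

Suppose the support of $a_{\hat z}$ contains two points $z\neq z'$. Choose $i$ with $z_{\Pa(i)}\ne z'_{\Pa(i)}$. For each $k$, let $\theta_k$ and $\theta'_k$ be the indicator vectors of $z_{\Pa(k)}$ and $z'_{\Pa(k)}$. The left side of \eqref{eq:rank1} is $a_{\hat z}(z)a_{\hat z}(z')\ne0$, so $A(\theta_i',\theta_{-i})\ne0$. The support thus contains a point $z''$ that agrees with $z'$ on $\Pa(i)$ and with $z$ on $\Pa(k)$ for every $k\ne i$. Then $z$ and $z''$ are distinct points of one fibre with only one witness, contrary to (A3).

So each row of $T_x$ has a single nonzero entry, which equals one. As $T_x$ is invertible, it is a permutation matrix for a.e.\ $x\in\cR$. These permutations define a bijection $h$ between subsets of full measure of $\hat V$ and $V$. Put $J(\hat y)=\lambda_x(h\hat y)/\hat\lambda_x(\hat y)$, where $x=\hat g(\hat y)$. Then $h$ sends $J\,d\hat y$ on $\hat V$ to Lebesgue measure on $V$, and for a.e.\ arguments in $\hat V$,
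\begin{equation}\label{eq:h}
\hat g=g\circ h,\qquad\hat\beta_\omega=\beta_\omega\circ h,\qquad
\hat p(\hat y\mid\hat z)=J(\hat y)\,p(h\hat y\mid h\hat z).
\end{equation}

\bfsection{Step 5: $h$ is component-wise}
We now know that $B_{b_{\hat y}}=J(\hat y)\prod_i\eta_{i,h_i(\hat y)}$. By \eqref{eq:L}, on a.e.\ cube, $h$ changes exactly one coordinate along each edge, and it changes different coordinates in different directions.

Fix $j$ and write points as $(v,s)$, with $v$ the $j$th coordinate. For a.e.\ $(v,v',s)$ with $(v,s),(v',s)\in\hat V$, the two images under $h$ differ in exactly one coordinate $i$. Otherwise, for a set of $(v,v')$ of positive measure, the exceptional $s$ would have positive measure. Taking $(n-1)$-dimensional cubes among these $s$ would give a set of exceptional cubes of positive measure.

Label such a pair by $(i,h_i(v,s))$. Three points that differ pairwise in exactly one coordinate all differ in the same coordinate. So the label is a.e.\ independent of $v'$, and we write it as $\ell(v,s)$. Next apply Lemma~\ref{lem:transfer} and \eqref{eq:sub} to
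\[
\hat p((v,s)\mid\hat z)\,\hat p((v',s')\mid\hat z)=\hat p((v',s)\mid\hat z)\,\hat p((v,s')\mid\hat z).
\]
For a.e.\ choice with all four points in $\hat V$, we get
\[
B_{b_{(v,s)}}\big/B_{b_{(v',s)}}=B_{b_{(v,s')}}\big/B_{b_{(v',s')}}.
\]
In lowest terms, the numerators are multiples of $\eta_{\ell(v,s)}$ and $\eta_{\ell(v,s')}$. Hence $\ell(v,s)=\ell(v,s')$. By Fubini's theorem, for a.e.\ $(v,s,s')$ with $(v,s),(v,s')\in\hat V$, the admissible $v'$ have positive measure. So the label is a.e.\ a function $(\iota_j(v),\psi_j(v))$ of $v$ alone.

For a.e.\ $\hat y\in\hat V$, the map $j\mapsto\iota_j(\hat y_j)$ is a permutation, since this holds at the vertices of a.e.\ cube. Thus $\sum_j\mathbf 1\{\iota_j(\hat y_j)=i\}=1$ a.e.\ on $\hat V$ for each $i$. As $\hat V$ is linked, each $\iota_j$ is a.e.\ constant. After relabeling, $h=\Psi:=(\psi_1,\dots,\psi_n)$ a.e.\ on $\hat V$.

\bfsection{Step 6: each $\psi_j$ is invertible}
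By \eqref{eq:h}, for a.e.\ $\hat z\in\hat V$ the ratios $\hat p_j(\hat y_j\mid\hat z)/p_j(\psi_j(\hat y_j)\mid h\hat z)$ have product $J(\hat y)$ a.e.\ on $\hat V$. Let $J_j$ be these ratios for one such $\hat z$. Taking logarithms and using that $\hat V$ is linked, we obtain, for a.e.\ $\hat z\in\hat V$ and a.e.\ $v\in\hat I$,
\begin{equation}\label{eq:kappa}
\hat p_j(v\mid\hat z)=\kappa_j(\hat z)\,J_j(v)\,p_j(\psi_j(v)\mid h\hat z),\qquad\prod_j\kappa_j(\hat z)=1.
\end{equation}

The preimage of a null set under $\psi_j$ is null, because this holds for $h$ and a.e.\ slice of $\hat V$ has positive measure. So $\psi_j$ sends $J_j\,dv$ to a measure with a density $\gamma_j$, which is finite a.e.\ by \eqref{eq:kappa}. Put $\gamma(y)=\prod_j\gamma_j(y_j)$. Integrating \eqref{eq:kappa} and multiplying over $j$ gives $P\gamma=1$ a.e.\ on $V$. By (A4), $\gamma=1$ a.e. (In the finite-to-one case $\hat V$ has full measure, and $\gamma=1$ follows directly from Step 4.) Each $\gamma_j$ is thus constant. Rescale the $J_j$, keeping their product, so that $\gamma_j=1$. Integrating \eqref{eq:kappa} again gives $\kappa_j=1$.

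The map $\Psi$ sends $\prod_jJ_j\,d\hat y$ to Lebesgue measure. The part of this measure on $\hat V$ already accounts for all of Lebesgue measure on $V$. Hence $\Psi^{-1}(V)=\hat V$ up to a null set, and $\Psi$ is injective on $\Psi^{-1}(V)$ outside a null set.

Fix $j$ and draw $v$ from a positive density. Draw $v'$ independently from the conditional law of $v$ given $\psi_j(v)$. Independently of both, draw the remaining coordinates $s$ from a positive density. The points $(v,s)$ and $(v',s)$ each have a density and have the same image under $\Psi$. So they are almost surely equal on the event that this image lies in $V$. Given $(v,v')$, that event almost surely has positive probability, because a.e.\ slice of $V$ has positive measure. Hence $v=v'$ almost surely. This says that $v$ is a.e.\ a Borel function of $\psi_j(v)$, so $\psi_j$ is bijective between sets of full measure.

\bfsection{Step 7: the occluded states}
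Transport $\hat\M$ by $\Psi$, so that $\Psi$ becomes the identity. We have shown that $\hat g(z)=g(z)$, $\hat p(\cdot\mid z)=p(\cdot\mid z)$ and $\hat\beta_\omega(z)=\beta_\omega(z)$ for a.e.\ $z\in V$. If $g$ is finite-to-one, the proof is complete.

Otherwise, let $\omega$ have length at most two. The equality $\hat\beta_{\chi\omega}=\beta_{\chi\omega}$ reads
\[
P\big[(\chi\circ\hat g)\hat\beta_\omega-(\chi\circ g)\beta_\omega\big]=0\quad\text{a.e.\ on }V.
\]
By (A4), the bracket vanishes a.e.\ on $I^n$. The empty word gives $\hat g=g$ a.e., and $\chi=1$ gives $\hat\beta_\omega=\beta_\omega$ a.e. Using the latter for words of lengths one and two, we find that for a.e.\ $z\in I^n$ and all $\chi,\chi'$,
\[
\int\big(\hat p(y\mid z)-p(y\mid z)\big)\,\chi(g(y))\,\beta_{\chi'}(y)\,dy=0.
\]
Varying $\chi$ and applying Lemma~\ref{lem:span}(i) gives $\hat p(y\mid z)=p(y\mid z)$ for a.e.\ $y\in V$. As $V$ is linked, each ratio $\hat p_j(\cdot\mid z)/p_j(\cdot\mid z)$ is a.e.\ constant. Both are probability densities, so the constant is one. This proves (c). \qed

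\subsection{Proof for Proposition~\ref{prop:gen}}

\bfsection{Part (a)}
We prove (A1) with $C=1$. Fix $m$, view sets $\Gamma$ of size $m$ as increasing $m$-tuples, and write $M=M(\Gamma)$. A table of transcendence degree less than $M-m$ lies in an algebraic set $W\subset\R^M$ that is defined over $\Q$ and has dimension less than $M-m$. There are countably many such $W$, and each is a finite union of smooth manifolds of dimension less than $M-m$.

Fix $W$ and a tuple $\Gamma_0$. By the spanning property, we can select a vector $\tau'$ of $M$ coefficients so that the table is $t(\Gamma)+E(\Gamma)\tau'$, with the matrix $E(\Gamma)$ invertible on a neighbourhood $U$ of $\Gamma_0$. Here $t$ is smooth and depends only on the other coefficients, and $U$ does not depend on them. Condition on those coefficients. The values of $\tau'$ for which the table lies in $W$ for some $\Gamma\in U$ form the image of $U\times W$ under the smooth map
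\[
(\Gamma,y)\mapsto E(\Gamma)^{-1}\big(y-t(\Gamma)\big).
\]
Its domain has dimension less than $M$, so its image is null. A countable union over $m$, $W$ and $U$ completes the proof.

\bfsection{Part (b)}
The mechanisms form an open subset of a closed affine subspace of a Fr\'echet space, hence a Baire space. For a fixed $W$ and a compact set of tuples $\Gamma$, the condition that all these tables avoid $W$ is open. It is dense by the proof of (a), with small $\varepsilon_{ik}$. So (A1) holds on a dense $G_\delta$.

For (A4), let $\ell_0=1,\ell_1,\dots$ be the Legendre polynomials on $[0,1]$, and put $\ell_{\mathbf a}(y)=\prod_i\ell_{a_i}(y_i)$. For an integer $q\ge1$, let $O_{\mathbf a,q}$ be the set of mechanisms for which there are $K<\infty$ and $\delta<1/q$ with the following property: each Borel set $U\subseteq[0,1]^n$ of measure at least $1/q$ carries a function $\rho$ with
\begin{equation}\label{eq:approx}
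|\rho|\le K,\qquad\Big\|\int_U\rho(z)\,p(\cdot\mid z)\,dz-\ell_{\mathbf a}\Big\|_{C^1}\le\delta.
\end{equation}
This set is open. We show that it is dense.

Polynomial mechanisms
\[
p_i(u\mid w)=\sum_{a=0}^Dc_{ia}(w)\ell_a(u),\qquad c_{i0}=1,\qquad D\ge\max(1,a_1,\dots,a_n),
\]
are dense. Choose a parent $k(i)$ of each $i$. For $a\ge1$, add $t\,z_{k(i)}^{a(D+1)^{i-1}}$ to $c_{ia}$. Consider the products $c_{\mathbf b}=\prod_ic_{ib_i}$ for $\mathbf b\in\{0,\dots,D\}^n$. Their leading coefficients in $t$ are monomials in $z$ of distinct total degrees, so the $c_{\mathbf b}$ are linearly independent for large $t$. Their Gram determinant is a polynomial in $t$, so they are also independent for all small $t\ne0$. Fix such a $t$.

A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere in their span, the Gram matrices of the $c_{\mathbf b}$ on sets of measure at least $1/q$ are uniformly positive definite. We have $p(y\mid z)=\sum_{\mathbf b}c_{\mathbf b}(z)\ell_{\mathbf b}(y)$. So the element of their span that is dual to $c_{\mathbf a}$ in $L^2(U)$ satisfies \eqref{eq:approx}, with $\delta=0$ and a uniform $K$. This proves density.

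Let $\mathcal G$ be the intersection of all $O_{\mathbf a,q}$ with the $G_\delta$ found above. Take mechanisms in $\mathcal G$, and suppose $P|\phi|<\infty$ and $P\phi=0$ a.e.\ on a set of positive measure. Then $\phi\in L^1$, since $p$ is bounded below. By \eqref{eq:approx}, $|\int\phi\,\ell_{\mathbf a}|\le\|\phi\|_1/q$ for all large $q$. So $\phi$ annihilates all polynomials and vanishes a.e.

\bfsection{Part (c)}
Fix $j$. Take $U=[0,1]^n$ in \eqref{eq:approx}, integrate out all coordinates of $y$ but the $j$th, and approximate the integral over $z$ by finite sums. This shows that the functions $1$ and $u$ are $C^1$ limits of finite linear combinations of the $p_j(\cdot\mid z)$, with $z$ in any prescribed dense set. Use the set of $z=\Psi(\hat z)$ for which \eqref{eq:iso} holds for a.e.\ $v$. We obtain combinations $q_0,q_1$ with $q_0>0$ and $(q_1/q_0)'>0$.

The same combinations of the $\hat p_j(\cdot\mid\hat z)$ are smooth functions $\hat q_0,\hat q_1$ with $\hat q_e=J_j\cdot(q_e\circ\psi_j)$ a.e. By \eqref{eq:iso}, $J_j$ is bounded below by a positive constant, so $\hat q_0>0$. Thus $\psi_j$ agrees a.e.\ with the smooth map $(q_1/q_0)^{-1}\circ(\hat q_1/\hat q_0)$. This map is injective outside a null set, so the area formula gives $|\psi_j'|=J_j$ a.e. Its derivative therefore never vanishes. Its image is closed and of full measure, so it is a diffeomorphism onto $[0,1]$. \qed

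\subsection{Proof for Corollary~\ref{cor:graph}}

If (ii) holds, two distinct states differ in some coordinate, and two children of that coordinate are witnesses. Theorem~\ref{thm:main} gives (i).

Conversely, suppose variable $1$ has a single child $j$. Let $g(z)=(|2z_1-1|,z_2,\dots,z_n)$. Let $S$ act on functions by the reflection $z_1\mapsto1-z_1$, and put $T=(1-t)\mathrm{Id}+tS$ for a small $t>0$. Define
\[
\hat g=g,\qquad\hat P=TPT^{-1},\qquad\hat p_0=T^{-1}p_0.
\]
The operator $T$ is symmetric. So the kernel of $\hat P$ arises by applying $T^{-1}$ to $p_1$ in the argument $y_1$, and $T$ to $p_j$ in the argument $z_1$. No other factor contains these arguments. The kernel is thus again of the form \eqref{eq:prod}, and all densities stay positive for small $t$. Moreover, $T$ fixes constants and commutes with multiplication by functions of $g$. The factors $T$ therefore cancel in every finite-dimensional distribution of the observations.

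We have $\hat\beta_\chi=T\beta_\chi$, so
\[
|\hat\beta_\chi-S\hat\beta_\chi|=(1-2t)\,|\beta_\chi-S\beta_\chi|.
\]
An isomorphism would permute a.e.\ two-point fibre and satisfy $\hat\beta_\chi=\beta_\chi\circ\Psi$, making the two absolute differences equal. Then $\beta_\chi=S\beta_\chi$ a.e.\ for all $\chi$. This contradicts Lemma~\ref{lem:span}(i), whose proof did not use (A3). \qed

\subsection{Proof for Theorem~\ref{thm:neg}}

Without regularity requirements, one latent variable can always make given variables conditionally independent \citep{sz}. We need an exact version with smooth positive factors.

\begin{lemma}[Smooth One-Factor Representation]\label{lem:one}
Let $k\ge2$ and let $f$ be smooth and positive on $[0,1]^k$. There are smooth positive functions $f_j$ on $[0,1]^2$ with
\[
f(y)=\int_0^1\prod_{j=1}^kf_j(y_j,v)\,dv,
\]
and an open interval $H$ on which none of them depends on $v$.
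\end{lemma}

\begin{proof}
Extend $f$ to a smooth positive function of period $2$ in each variable, and choose $\kappa>0$ with $\kappa^k/2<\min f$. Convolve $f-\kappa^k/2$ with a product of periodic heat kernels and take Riemann sums. This approximates it in $C^{2k}$ by a finite sum of products of smooth positive periodic functions. Write the sum as $\int_{1/2}^1\prod_jf^0_j(y_j,v)\,dv$, with the $f_j^0$ piecewise constant in $v$. Set $f_j^0=\kappa$ for $v\le1/2$, and smooth each jump by convex interpolation over a short interval to its right. The $f_j^0$ are now smooth and positive, and they do not depend on $v$ on some interval $H\subset(1/2,1)$. The remainder $R=f-\int_0^1\prod_jf_j^0\,dv$ can be made arbitrarily small in $C^{2k}$, with $\kappa$ fixed.

Expand $R=\sum_{m\ge1}c_m\prod_j\phi_{mj}(y_j)$ in a Fourier series. Here $c_m\ge0$, each $\phi_{mj}$ is a sine or cosine up to sign, and the terms are ordered by their largest frequency. That frequency is of order $m^{1/k}$. So $c_m$ decays faster than any power of $m$, and $m^2c_m\le C_k\|R\|_{C^{2k}}$.

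Choose $\omega_1,\dots,\omega_k\in C_c^\infty(0,1)$ such that $\int\prod_{j\in S}\omega_j$ is $1$ for $S=\{1,\dots,k\}$ and $0$ for every other nonempty $S$. For instance, take $\omega_j=\sum_\sigma\sigma_j\zeta_\sigma$, where $\sigma$ runs over the sign vectors with product $1$ and the $\zeta_\sigma$ are disjoint translates of one suitably scaled bump. Put $t_m=1/(2m+2)$, $l_m=1/(2m(m+1))$, and
\[
f_j(u,v)=f_j^0(u,v)+\sum_{m\ge1}\Big(\frac{c_m}{l_m}\Big)^{1/k}\phi_{mj}(u)\,\omega_j\Big(\frac{v-t_m}{l_m}\Big).
\]
The terms have disjoint supports in $0<v<1/2$, and the series converges in every $C^s$ norm. Its absolute value is at most a constant times $\|R\|_{C^{2k}}^{1/k}$, which we make less than $\kappa$. So $f_j$ is smooth and positive. By the choice of the $\omega_j$, the $m$th terms change $\int\prod_jf_j\,dv$ by exactly $c_m\prod_j\phi_{mj}(y_j)$. These changes sum to $R$.
\end{proof}

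\bfsection{One hidden driver}
Let $y_t=(z_{1t},\dots,z_{rt})$. It suffices to reproduce the law of $(y_t)$. Apply Lemma~\ref{lem:one} to $p(z'\mid z)$ as a function of $2n$ variables. Normalize the factors in $z'$, and absorb the normalizing terms into the factors in $z$. This gives smooth positive conditional densities with
\[
p(z'\mid z)=\int_0^1a(w\mid z)\,b(z'\mid w)\,dw.
\]
The chain can thus be generated as $z_{t-1}\to w_t\to z_t$. Given all earlier pairs, $(y_t,w_{t+1})$ then has a smooth positive density $q(\cdot\mid w_t)$ for $t\ge1$.

Apply the lemma again, now to $q$, and normalize in the same way:
\[
q(y,w'\mid w)=\int_0^1c(v\mid w)\,s(w'\mid v)\prod_{i=1}^re_i(y_i\mid v)\,dv.
\]
Keep the law of $(y_0,w_1)$, and generate the later pairs as $w_t\to v_t\to(y_t,w_{t+1})$. The process $(y_t,v_{t+1})$ is Markov, with a smooth positive initial density. Its transition density from $(y,v)$ to $(y',v')$ is
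\[
\prod_{i=1}^re_i(y'_i\mid v)\cdot\int_0^1s(w\mid v)\,c(v'\mid w)\,dw,
\]
which has the form \eqref{eq:prod}. It is stationary if $(z_t)$ is. Append $\hat n-r-1$ coordinates that are independent and uniform at all times. We obtain a smooth model with the required observed law, in which $v$ is variable $r+1$ and no other variable is a parent. On the interval $H$ from the second application of the lemma, its initial and transition densities are constant in $v$ and in $v'$.

\bfsection{Prescribing the graph}
Choose a smooth $\phi\neq0$ that has mean zero and vanishes on $H$. For the edges $k\to i$ of the target graph, choose nonzero mean-zero functions $\zeta_{ki}\in C_c^\infty(H)$ with disjoint supports. For each edge, add
\[
\varepsilon\,\zeta_{ki}(v)\,\hat z_k\,\phi(u)
\]
to $\hat p_i(u\mid\hat z)$, omitting the factor $\hat z_k$ when $k=r+1$. For small $\varepsilon>0$ these are smooth positive densities, and each depends on exactly the prescribed parents.

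Expand the joint density of $\hat z_0,\dots,\hat z_T$ in powers of $\varepsilon$. Each new term contains a factor $\zeta_{ki}(\hat z_{r+1,t})$ for some $t<T$. Terms with two such factors at the same $t$ vanish, because the supports are disjoint. In the remaining terms, all other factors are constant in $\hat z_{r+1,t}$ on $H$. So every new term integrates to zero over that variable. The joint law of the observations and $\hat z_T$ is therefore unchanged for every $T$, and stationarity is preserved as well. \qed

\section{Related Work}

\subsection{Nonlinear ICA for Time Series Data}

The standard argument differentiates a change-of-variables formula and invokes sufficient variability \citep{hm17,hst19,tdrl}. It needs a smooth invertible mixing function, which recent work continues to assume \citep{roles}. CaRiNG \citep{caring}, our starting point, applies this argument conditionally on the history. The operator approach \citep{child,cadre,nfa} builds on Hu and Schennach \citep{hs08} and addresses observation noise, with emission laws that separate states. Ren et al.\ \citep{ren} consider generic non-invertible mixing for Hawkes-type point processes, under conditions on cumulants.

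\subsection{Occlusion and Partial Observability}

Kivva et al.\ \citep{kivva} weaken injectivity for piecewise affine decoders with Gaussian mixture priors. Matthes et al.\ \citep{matthes} discuss generators that are invertible locally or on an open subset, under structural conditions on the generator. Other work uses several views \citep{multiview}, sparsity \citep{xu}, or differences between the visibility patterns of factors \citep{vis}. Our passage from a linked set to the whole product space is related to the Cartesian-product extrapolation of Lachapelle et al.\ \citep{lach23}. There the decoder is additive, which rules out occlusion. Here the additive object is the logarithm of the transition density.

\subsection{Functions of Markov Chains and Generic Functions}

Step 2 of our main proof adapts the classical linear theory of functions of finite Markov chains \citep{bk57,gilbert,iak}. Condition (A1) and the dimension count behind its genericity follow the generic and strongly transcendental functions of \citep{zilber,legal,jkls}. Genericity of completeness, in a different sense and without a prescribed graph, was studied by Andrews \citep{andrews}. The new ingredients here are the use of such transcendence bounds to turn observational equivalence into polynomial identities, and the factorization argument that reduces the classical change of basis to a permutation.

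\end{document}
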